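\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\setlist[enumerate]{label=(\roman*)}

\title{A forward algorithm for approximate perfect equilibria\\ in a class of nonzero-sum Markov stopping games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-player nonzero-sum stopping games on a finite continuous-time Markov chain. The players have a common discount rate, and each weakly prefers that the other be the one to stop. We give a forward algorithm that computes a subgame-perfect $\varepsilon$-equilibrium using public randomization and $O(1/\varepsilon)$ memory states. For a chain with $n$ states it solves $O(n^2/\varepsilon)$ linear programs, whatever the generator and the discount rate. Its running time is therefore polynomial in $1/\varepsilon$ and in the binary length of the data. When the preference is strict, a variant that is polynomial in the same sense reproduces, within $\varepsilon$, the payoffs of all finite-memory perfect equilibria. Without memory the problem is PPAD-complete, already for a fixed discount rate and $\varepsilon=10^{-6}$, and deciding whether there is an equilibrium in hitting times of the chain itself is NP-complete.
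\end{abstract}

\section{Introduction}

Two players observe a continuous-time Markov chain $X$ with generator $Q$ on a set $E$ of $n$ states. Player $i\in\{1,2\}$ chooses a stopping time $\tau_i$. She receives $\psi_i$ if she ends the game and $\phi_i$ if her opponent does, a tie counting as a stop by player 1. With $s^1\coloneqq(\psi_1,\phi_2)$ and $s^2\coloneqq(\phi_1,\psi_2)$, the vector of expected payoffs is
\begin{equation}\label{payoff}
J_x(\tau_1,\tau_2)\coloneqq\E_x\big[e^{-\beta\tau_1}s^1(X_{\tau_1})\mathbf 1_{\tau_1\le\tau_2}+e^{-\beta\tau_2}s^2(X_{\tau_2})\mathbf 1_{\tau_2<\tau_1}\big]\in\R^2 ,
\end{equation}
where $\beta>0$ and nothing is paid if nobody stops. We assume throughout that
\begin{equation}\label{order}
-1\le\psi_i\le\phi_i\le 1,\qquad i=1,2 .
\end{equation}
The outer bounds only fix the unit. The middle inequality is the usual assumption for wars of attrition and game options.

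A \emph{Markov strategy} stops at a rate $r_i(X_t)\in[0,\infty]$, using an independent exponential clock. The hitting time $\tau(D)$ of a set $D$ has rate $\infty$ on $D$ and $0$ elsewhere. A pair of Markov strategies is an \emph{$\varepsilon$-equilibrium} if, \emph{from every initial state}, neither player gains more than $\varepsilon$ by switching to another, possibly randomized, stopping time. For $\varepsilon=0$ we say \emph{equilibrium}.

We also let the players keep a finite public memory. A \emph{lift} of $X$ is a finite Markov chain $Y$ with a map from its state space onto $E$, such that from any state over $x$ the total rate of jumping to the states over $y\ne x$ is $Q(x,y)$. The image of $Y$ is a copy of $X$, and $Y$ carries no further information about its future. The game \eqref{payoff} can be played on $Y$ with the same payoff functions. An $\varepsilon$-equilibrium on a lift is a subgame-perfect $\varepsilon$-equilibrium of the original game, with finite memory and public randomization.

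In the zero-sum case, $\psi_2=-\phi_1$ and $\phi_2=-\psi_1$, no lift is needed. Le \cite{Le} computes an equilibrium in hitting times with at most $n^2$ linear systems, extending the forward algorithm of Irle \cite{Irle} and Miclo \& Villeneuve \cite{MV}. A main attraction of this bound is that it does not involve the horizon
\[
H\coloneqq 1+\max_{x\in E}|Q(x,x)|/\beta .
\]
The horizon is large for patient players and for fine discretizations of a diffusion, and it can be exponential in the length of the data.

For nonzero-sum stopping games, most results concern existence. Hamad\`ene \& Zhang \cite{HZ} construct Nash equilibria under an order condition, with no requirement of perfection. Markov equilibria may need randomization; see Christensen, Lindensj\"o \& Neumann \cite{CLN} and D\'ecamps, Gensbittel \& Mariotti \cite{DGM}, who obtain them from fixed point theorems. Iterated best responses work under additional assumptions \cite{CL,MM}. In general dynamic games, perfect equilibria are computed from the self-generating sets of Abreu, Pearce \& Stacchetti \cite{APS}, as in \cite{JYC,ABS}. The running-time bounds that we know for such methods \cite{Mac} grow polynomially with $H$. Values of zero-sum stochastic games can now be approximated in polynomial time \cite{AC}, but values only describe threats that the punishing player may be unwilling to carry out.

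This paper shows how far the forward method extends to nonzero-sum games satisfying \eqref{order}.
\begin{itemize}
\item An $\varepsilon$-equilibrium in hitting times, on a lift with $O(1/\varepsilon)$ states over each $x$, can be computed with $O(n^2/\varepsilon)$ linear programs (Theorem \ref{main}). Neither bound depends on $Q$ or $\beta$. To our knowledge, this is the first algorithm for approximate perfect equilibria of these games whose running time is polynomial in $1/\varepsilon$ and in the binary length of the data.
\item If $\psi_i<\phi_i$, a variant that is polynomial in the same sense finds one $\varepsilon$-equilibrium that approximates, through a lottery over its initial memory, the payoffs of every equilibrium on every lift (Theorem \ref{all}).
\item On $X$ itself, finding a $10^{-6}$-equilibrium is PPAD-complete, and deciding whether there is an equilibrium in hitting times is NP-complete (Theorem \ref{hard}). Thus the lift cannot be dropped unless all problems in PPAD can be solved in polynomial time.
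\end{itemize}

Here is an outline of the algorithm. To each state we attach a polygon of payoff vectors, whose edge normals belong to a fixed finite net. We keep a set $Z$ of pairs $(x,i)$ such that player $i$ may be asked to stop at $x$. For given $Z$, we solve the fixed point equation for the polygons exactly. This is a forward iteration on a shrinking stopping region made of pairs (state, normal direction). We then remove from $Z$ each stop that its player would refuse under every available continuation, and repeat. Two facts keep the error independent of $H$. In the plane, averaging polygons creates no new normals, so waiting causes no error. The error made when a stop is allowed is proportional to the probability of stopping, so it is paid only once.

Self-generation is due to \cite{APS}, and outer approximation with fixed normals to Judd, Yeltekin \& Conklin \cite{JYC}. Flesch et al.\ \cite{FKSV} remove non-credible plays iteratively in games with deterministic transitions. The shrinking stopping region comes from \cite{Irle,MV,Le}. Our hardness proof is in the spirit of those for turn-based stochastic games \cite{DGZ,HN}, which are not stated for stopping games with ordered payoffs.

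The algorithm is limited to two players with a common discount rate. We do not know whether its dependence on $1/\varepsilon$ can be made logarithmic, and our hard instances are not reversible chains. Section \ref{sec:settings} collects the tools. Section \ref{sec:algo} presents the algorithm, Section \ref{sec:hard} treats equilibria without memory, and Section \ref{sec:ex} gives an example.

\section{Settings and preliminary results}\label{sec:settings}

Put $q(x)\coloneqq-Q(x,x)$, $P(x,x)\coloneqq0$ and $P(x,y)\coloneqq Q(x,y)/(\beta+q(x))$ for $y\neq x$. Then $Qf-\beta f=(\beta+q)(Pf-f)$, and the row sums of $P$ are at most $\rho\coloneqq1-1/H<1$. Dynkin's formula states that for every stopping time $\eta$,
\begin{equation}\label{DF}
\E_x[e^{-\beta\eta}f(X_\eta)]=f(x)+\E_x\int_0^\eta e^{-\beta t}(Qf-\beta f)(X_t)\,dt .
\end{equation}
We write $|\cdot|$ for the maximum norm, $e_1,e_2$ for the standard basis of $\R^2$, and $j$ for the opponent of $i$. The next two lemmas hold for any finite chain, and so also for lifts.

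\begin{lemma}\label{onestep}
Let $V:E\to\R^2$ be the payoff of a pair of Markov strategies, and let $c\coloneqq PV$. At a given state, let $p_i$ be the discounted probability that player $i$ ends the game before the first jump, and let $p_0\coloneqq1-p_1-p_2$. Let $w_i$ be her payoff if she abstains until the first jump and then resumes her strategy. Then $w_i$ is a convex combination of $c_i$ and $\phi_i$, and
\[
V=p_0c+p_1s^1+p_2s^2,\qquad V_i=p_i\psi_i+(1-p_i)w_i .
\]
In an $\varepsilon$-equilibrium, $V_i\ge\max(\psi_i,w_i)-\varepsilon$.
\end{lemma}

\begin{proof}
For finite rates, conditioning on the first event gives the identities with
\[
p_i=\frac{r_i}{\beta+q+r_1+r_2},\qquad w_i=\frac{(\beta+q)c_i+r_j\phi_i}{\beta+q+r_j}.
\]
They remain true for infinite rates: $p_1=1$ if $r_1=\infty$, $p_2=1$ if $r_1<r_2=\infty$, and $w_i=\phi_i$ if $r_j=\infty$. Finally, stopping at once gives player $i$ either $\psi_i$ or $\phi_i\ge\psi_i$.
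\end{proof}

\begin{lemma}[Verification]\label{verif}
Let $D_1,D_2$ be disjoint sets of states, let $\delta\ge0$, and let $u:E\to\R^2$. Suppose that for $i=1,2$:
\begin{enumerate}
\item on $D_i$, we have $|u-s^i|\le2\delta$ and $Qu_i-\beta u_i\le\beta\delta$;
\item outside $D_1\cup D_2$, we have $u_i\ge\psi_i-2\delta$ and $Qu_i=\beta u_i$.
\end{enumerate}
Then $(\tau(D_1),\tau(D_2))$ is a $5\delta$-equilibrium, and its payoff is within $2\delta$ of $u$.
\end{lemma}

\begin{proof}
Formula \eqref{DF} with $\eta=\tau(D_1\cup D_2)$ gives the last claim. Suppose that player $i$ deviates to $\tau$, and take $\eta=\tau\wedge\tau(D_j)$. Her reward at time $\eta$ is $\psi_i$ outside $D_j$ and at most $\phi_i$ on $D_j$. In both cases it is at most $u_i+2\delta$. Outside $D_j$ we have $Qu_i-\beta u_i\le\beta\delta$. By \eqref{DF} the deviation yields at most $u_i+3\delta$, whereas $\tau(D_i)$ yields at least $u_i-2\delta$.
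\end{proof}

A \emph{net} is a list $\lambda_1,\dots,\lambda_K$ of vectors of $\R^2$ with distinct directions, in counterclockwise order, that contains $\pm e_1$ and $\pm e_2$. Indices are taken modulo $K$. For a nonempty compact set $A\subset\R^2$, put
\[
h_k(A)\coloneqq\max_{a\in A}\lambda_k\cdot a,\qquad [A]\coloneqq\{v:\ \lambda_k\cdot v\le h_k(A)\text{ for all }k\}.
\]
A \emph{polygon} will always mean a set of the form $[A]$, and $h(A)$ is its \emph{support vector}. Points, rectangles parallel to the axes, and nonempty intersections of polygons are polygons. For $h\in\R^K$, let $v_k(h)$ be the solution of $\lambda_k\cdot v=h_k$, $\lambda_{k+1}\cdot v=h_{k+1}$. It is linear in $h$. We write $v_k(A)$ for $v_k(h(A))$.

\begin{lemma}\label{poly}
\begin{enumerate}
\item Let $a,a'\in A$ attain $h_k(A)$ and $h_{k+1}(A)$. Let $t,t'$ be any positive multiples of $\lambda_k,\lambda_{k+1}$, rotated by $+\pi/2$. Then $v_k(A)=a+\alpha t=a'-\alpha't'$ with $\alpha,\alpha'\ge0$.
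\item $[A]$ is the convex hull of the points $v_k(A)$.
\item The support vectors are the solutions of the linear inequalities $\lambda_l\cdot v_k(h)\le h_l$ for all $k,l$. They are closed under coordinatewise maxima.
\item A Minkowski combination $\sum_y p_yA_y$ of polygons, with $p_y\geq0$, is a polygon. Its support vector is $\sum_yp_yh(A_y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $v_k(A)-a$ is orthogonal to $\lambda_k$ and has a nonnegative inner product with $\lambda_{k+1}$. Since $\lambda_{k+1}\cdot t>0$, we get $\alpha\ge0$. The same argument gives $\alpha'\ge0$, which proves (i).

No $\lambda_l$ lies strictly between $\lambda_k$ and $\lambda_{k+1}$, so $\lambda_l\cdot t\le0$ or $\lambda_l\cdot t'\ge0$. In either case (i) gives $\lambda_l\cdot v_k(A)\le h_l(A)$. Hence $v_k(A)\in[A]$. Every linear form is a nonnegative combination of some $\lambda_k$ and $\lambda_{k+1}$, and is then maximized over $[A]$ at $v_k(A)$. This proves (ii), and shows that support vectors satisfy the inequalities in (iii). Conversely, a solution $h$ is the support vector of $\{v_1(h),\dots,v_K(h)\}$. Maxima correspond to unions.

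In (iv), the formula for the support vector is clear. By linearity, the points $v_k$ of the combination are $\sum_yp_yv_k(A_y)$. They belong to the combination, so (ii) concludes.
\end{proof}

\section{The algorithm}\label{sec:algo}

Fix $\varepsilon\in(0,1]$, and put $\delta\coloneqq1/\lceil5/\varepsilon\rceil$, $N\coloneqq4/\delta$ and $B\coloneqq[-2,2]^2$. We use one of two choices for the net and for the \emph{stop points} $\hat s^i(x)\in B$. The second is needed only in Subsection \ref{sub:all}.
\begin{description}
\item[Choice I.] The net consists of the $K=8N$ points on the boundary of $[-1,1]^2$ with coordinates in $\frac1N\mathbb Z$. The stop points are $\hat s^i\coloneqq s^i+\delta e_i$.
\item[Choice II.] In the closed first quadrant the net is as in Choice I. Outside it, the net consists of $-e_1$, $-e_2$ and the vectors $(\pm1,\pm(1+1/N)^l)$ with integer $|l|\le L$, where $L$ is least with $(1+1/N)^L\ge NH$. Thus $K=O(N\log(NH))$. The stop points are $\hat s^i\coloneqq s^i$.
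\end{description}

A \emph{family} $W$ assigns a polygon $W(x)\subset B$ to each state. Inclusions between families are meant state by state. By Lemma \ref{poly}, $PW(x)\coloneqq\sum_yP(x,y)W(y)$ is again a family. For $Z\subset E\times\{1,2\}$ and a family $R$, define
\[
S_Z(x)\coloneqq\{\hat s^i(x):(x,i)\in Z\},\qquad A_Z(W)(x)\coloneqq[S_Z(x)\cup PW(x)],\qquad \Gamma_{Z,R}(W)\coloneqq R\cap A_Z(W).
\]
We call $W$ \emph{self-generating for $(Z,R)$} if $W\subset\Gamma_{Z,R}(W)$. The players' option to stop at once is expressed by the rectangles
\[
R^\eta(x)\coloneqq[\psi_1(x)-\eta,2]\times[\psi_2(x)-\eta,2],\qquad\eta\in\{0,\delta\}.
\]
By \eqref{order}, both stop points at $x$ belong to $R^0(x)$. Finally, a stop $(x,i)$ is \emph{credible for $W$} if some continuation makes player $i$ willing to take it:
\[
\min\{c_i:\ c\in PW(x)\}\le\psi_i(x).
\]

\subsection{From polygons to equilibria}

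The polygon $A_Z(W)(x)$ can be larger than the convex hull of $S_Z(x)\cup PW(x)$. The whole difference can be charged to the stop points.

\begin{lemma}\label{decomp}
Every point of $A_Z(W)(x)$ is a convex combination of a point of $PW(x)$ and of points $\tilde s^i$, one for each $(x,i)\in Z$, such that
\begin{equation}\label{perturb}
|\tilde s^i-s^i(x)|\le2\delta,\qquad \tilde s^i_i\ge\psi_i(x)-\delta/H .
\end{equation}
\end{lemma}

\begin{proof}
The conditions \eqref{perturb} define a convex set containing $\hat s^i(x)$. It therefore suffices to treat a point $v=v_k(S_Z(x)\cup PW(x))$. Take $a,a',t,t',\alpha,\alpha'$ as in Lemma \ref{poly}(i). If $a,a'\in PW(x)$, then $v=v_k(PW(x))\in PW(x)$. If $\alpha+\alpha'=0$, then $v=a$. Otherwise, with $p\coloneqq\alpha'/(\alpha+\alpha')$,
\[
v-\big(pa+(1-p)a'\big)=p\,\alpha(t-t')=(1-p)\,\alpha'(t-t').
\]
One of $a,a'$ is a stop point $\hat s^i(x)$. We obtain $v$ exactly by adding to that point the vector $\Delta=\alpha(t-t')$ or $\Delta=\alpha'(t-t')$, respectively. To bound $\Delta$, note that $|\alpha t|,|\alpha't'|\le4$ because $a,a',v\in B$, and that we may choose the lengths of $t$ and $t'$.

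For Choice I, take $|t|=|t'|=1$. Then $|\Delta|\le4/N=\delta$, and \eqref{perturb} follows thanks to the bonus $\delta e_i$.

For Choice II there are three cases.
\begin{itemize}
\item Both $\lambda_k,\lambda_{k+1}$ lie in the closed first quadrant. With $|t|=|t'|=1$, the difference $t-t'$ is $e_1/N$ or $e_2/N$. Both coordinates of $\Delta$ lie in $[0,\delta]$.
\item Otherwise, suppose that one of them lies on an axis. With $|t|=|t'|=1$ we have $|t-t'|\le1/(NH)$, so $|\Delta|\le\delta/H$.
\item In the remaining case, choose the lengths so that $t_i=t_i'$. Then $t_j/t_j'=(1+1/N)^{\pm1}$, so $\Delta_i=0$ and $|\Delta_j|\le\delta$.\qedhere
\end{itemize}
\end{proof}

The second condition in \eqref{perturb} matters because a deviating player can refuse to stop many times in a row.

\begin{proposition}\label{lift}
Suppose that $W$ is self-generating for $(Z,R^\delta)$ and that every stop in $Z$ is credible for $W$. Then there is an $\varepsilon$-equilibrium in hitting times of disjoint sets, on a lift with at most $3K$ states over each $x$. Every point of $W(x)$ is within $\varepsilon$ of a convex combination of its payoffs at the states over $x$.
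\end{proposition}

\begin{proof}
For each $x$ and $k$, Lemmas \ref{decomp} and \ref{poly} give
\begin{equation}\label{promise}
v_k(W(x))=p_0c+p_1\tilde s^1+p_2\tilde s^2,\qquad c=\sum_l\pi_l\sum_yP(x,y)\,v_l(W(y)).
\end{equation}
Here $p$ and $\pi$ are probability vectors, $p_i=0$ if $(x,i)\notin Z$, and all the terms depend on $(x,k)$. The states of the lift are the triples $(x,k,m)$ with $m\in\{0,1,2\}$ and $p_m(x,k)>0$. Let $D_i$ consist of those with $m=i$, and put
\[
u(x,k,0)\coloneqq v_k(W(x)),\qquad u(x,k,i)\coloneqq\tilde s^i(x,k).
\]
To \emph{enter $y$ with promise $l$} means to move to $(y,l,0)$ if $p_0(y,l)>0$, and otherwise to $(y,l,i)$ with probability $p_i(y,l)$. In both cases the mean of $u$ on entry is $v_l(W(y))$.

Every state over $x$ enters $y\ne x$ at rate $Q(x,y)$. From $(x,k,0)$ the promise is drawn from $\pi$. From $(x,k,i)$ it is the index $l$ with $\lambda_l=-e_i$, which is the worst promise for player $i$. In addition, $(x,k,0)$ moves to $(x,k,i)$ at rate $(\beta+q(x))p_i/p_0$. This defines a lift, whose generator we call $\widetilde Q$.

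At $(x,k,0)$ we have $u\in R^\delta(x)$ and, by \eqref{promise},
\[
\widetilde Qu-\beta u=\frac{\beta+q(x)}{p_0}\big(p_0c+p_1\tilde s^1+p_2\tilde s^2-u\big)=0 .
\]
At $(x,k,i)$, credibility and \eqref{perturb} give
\[
\widetilde Qu_i-\beta u_i=(\beta+q(x))\Big(\min_{c'\in PW(x)}c'_i-\tilde s^i_i\Big)\le\frac{(\beta+q(x))\delta}H\le\beta\delta .
\]
Lemma \ref{verif} applies, and $5\delta\le\varepsilon$. The last claim holds because $W(x)$ lies in the convex hull of the values of $u$ over $x$.
\end{proof}

\subsection{Forward iteration for a fixed set of stops}

We now look for fixed points of $\Gamma_{Z,R}$. Identify a family $W$ with the array $h(x,k)\coloneqq h_k(W(x))$, on which $P$ acts through the first variable. Put $\sigma(x,k)\coloneqq h_k(S_Z(x))$, with the value $-\infty$ if $S_Z(x)$ is empty. By Lemma \ref{poly}(iv), $W$ is self-generating for $(Z,R)$ if and only if
\begin{equation}\label{sg}
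h\le h(R)\qquad\text{and}\qquad h\le\max(\sigma,Ph).
\end{equation}
Start from a self-generating $h^{(0)}$. Given $h^{(m)}$, define the stopping region
\[
C_m\coloneqq\{(x,k):\ \sigma(x,k)\ge Ph^{(m)}(x,k)\}.
\]
Let $h^{(m+1)}$ maximize $\sum_{x,k}h(x,k)$ under the constraints
\begin{equation}\label{LP}
\text{each }h(x,\cdot)\text{ is a support vector},\quad h\le h(R),\quad h\le\sigma\text{ on }C_m,\quad h\le Ph\text{ outside }C_m .
\end{equation}
By Lemma \ref{poly}(iii), this is a linear program with $nK$ variables and $O(nK^2)$ constraints. We stop when $C_{m+1}=C_m$, and return $h^{(m+1)}$.

\begin{proposition}\label{forward}
The iteration stops after at most $nK+1$ linear programs. It returns a fixed point of $\Gamma_{Z,R}$ that contains the initial family.
\end{proposition}

\begin{proof}
If $h^{(m)}$ satisfies \eqref{sg}, it is feasible for \eqref{LP}. The feasible set is bounded above and closed under coordinatewise maxima, so the maximizer is its greatest element. Hence $h^{(m+1)}\ge h^{(m)}$, and $h^{(m+1)}$ satisfies \eqref{sg}. It follows that $C_{m+1}\subset C_m$, which bounds the number of steps.

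Suppose that $C_{m+1}=C_m$. Let $W$ be the family given by $h\coloneqq h^{(m+1)}$, and let $g\ge h$ be the array of $\Gamma_{Z,R}(W)$. Then $g\le h(R)$ and $g\le\max(\sigma,Ph)$. This maximum equals $\sigma$ on $C_m$, and equals $Ph\le Pg$ outside $C_m$. So $g$ is feasible for \eqref{LP}, and $g=h$.
\end{proof}

\subsection{Removing the stops that are not credible}

Start with $Z_0\coloneqq E\times\{1,2\}$. Round $m=0,1,\dots$ has three steps.
\begin{enumerate}[label=\arabic*.]
\item For $v:E\to\R^2$, let $F_mv(x)\coloneqq\hat s^i(x)$ for the least $i$ with $(x,i)\in Z_m$, and let $F_mv(x)\coloneqq Pv(x)$ if there is no such $i$. This is an affine contraction. Solve the linear system $d_m=F_md_m$.
\item Apply Proposition \ref{forward} to the family of single points $d_m$. This gives a fixed point $W_m$ of $\Gamma_{Z_m,R^\delta}$ that contains $d_m$.
\item Let $Z_{m+1}$ be the set of stops in $Z_m$ that are credible for $W_m$. If $Z_{m+1}=Z_m$, return the equilibrium of Proposition \ref{lift}.
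\end{enumerate}
Step 2 needs a justification. Removing a stop changes the payoffs of both players, so one of them might come to want a stop that was removed earlier. The fixed point property rules this out.

\begin{lemma}\label{default}
For every $m$ and $x$, the point $d_m(x)$ belongs to $R^0(x)$ and to $W_l(x)$ for all $l<m$. In particular, $d_m$ is self-generating for $(Z_m,R^0)$, and hence for $(Z_m,R^\delta)$.
\end{lemma}

\begin{proof}
The second claim follows from the first and from $d_m=F_md_m$. The first is clear for $m=0$. Assume it for $m$, so that $W_m$ is defined and contains $d_m$. The closed set
\[
\mathcal C\coloneqq\{v:\ v(x)\in R^0(x)\cap W_0(x)\cap\dots\cap W_m(x)\text{ for all }x\}
\]
then contains $d_m$. We show that $F_{m+1}$ maps $\mathcal C$ into itself, which implies $d_{m+1}\in\mathcal C$.

Let $v\in\mathcal C$ and $l\le m$. The point $F_{m+1}v(x)$ belongs to $S_{Z_l}(x)$ or to $PW_l(x)$. Since $W_l=R^\delta\cap A_{Z_l}(W_l)$, it is enough to check that this point lies in $R^0(x)$. A stop point does. Otherwise the point is $Pv(x)$, and each of the two stops $(x,i)$ was removed in some round $l_i\le m$. As $Pv(x)\in PW_{l_i}(x)$, its $i$-th coordinate exceeds $\psi_i(x)$.
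\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Assume \eqref{order}, let $\varepsilon\in(0,1]$, and put $K=32\lceil5/\varepsilon\rceil$. With Choice I, the algorithm returns a lift with at most $3K$ states over each $x\in E$, and two disjoint sets whose hitting times form an $\varepsilon$-equilibrium on it. It solves at most $2n+1$ linear systems and $(2n+1)(nK+1)$ linear programs, each with $nK$ variables. For rational data, its running time is polynomial in $1/\varepsilon$ and in the binary length of $Q,\beta,\psi_i,\phi_i$.
\end{theorem}

\begin{proof}
Every round is well defined by Lemma \ref{default}. Every round but the last removes a stop, so there are at most $2n+1$ rounds. In the last one, the hypotheses of Proposition \ref{lift} hold. The number of linear programs is bounded by Proposition \ref{forward}.

The coefficients of each linear system and linear program come directly from the data and the net. Earlier steps only select which constraints are used. Each problem therefore has polynomial length and can be solved in polynomial time. The decompositions \eqref{promise} are given by the explicit formulas of Lemma \ref{decomp} and by convex combinations in the plane.
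\end{proof}

\subsection{Recovering all equilibrium payoffs}\label{sub:all}

Proposition \ref{forward} does not say that the fixed point it finds is the largest one. We now modify Step 2 so that no equilibrium is missed. We use Choice II, since the bonus of Choice I could destroy equilibria that rest on exact indifference.

We need the following observation. If $G$ is a rectangle parallel to the axes that contains $0$, then
\begin{equation}\label{contract}
W^*\subset W+G\quad\Longrightarrow\quad A_Z(W^*)\subset A_Z(W)+\rho G .
\end{equation}
Indeed, at each state the last set is a polygon containing $S_Z$ and $PW^*$.

\begin{proposition}\label{greatest}
Let $d$ be a family of single points that is self-generating for $(Z,R^0)$. With $O(n/\delta^2)$ applications of Proposition \ref{forward}, one can compute a fixed point of $\Gamma_{Z,R^\delta}$ that contains every family that is self-generating for $(Z,R^0)$.
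\end{proposition}

\begin{proof}
\emph{Step 1: vertical strips.} Let $R(x)=[\psi_1(x),U(x)]\times[-2,2]$. We claim that a fixed point $W$ of $\Gamma_{Z,R}$ contains every $W^*$ that is self-generating for $(Z,R)$. Write $A\coloneqq A_Z(W)$.

Suppose that $W^*\subset W+[-t,t]\times[-4,4]$, which is true for $t=4$. By \eqref{contract}, the abscissa of any $v\in W^*(x)$ is within $\rho t$ of the horizontal projection of $A(x)$. That abscissa lies in $[\psi_1(x),U(x)]$. It is therefore also within $\rho t$ of the intersection of these two intervals, which is the nonempty projection of $W(x)$. So $t$ can be replaced by $\rho t$, and in the limit by $0$.

Next suppose that $W^*\subset W+\{0\}\times[-t,t]$. By \eqref{contract}, $v$ is within vertical distance $\rho t$ of a point of $A(x)$. That point lies in the strip, and hence in $W(x)$. Again $t$ can be replaced by $0$, which proves the claim.

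\emph{Step 2: shrinking the strips.} Start with $U\equiv2$. Compute a fixed point $W$ of $\Gamma_{Z,R}$ from $d$. Let $T(x)$ be the set of maximal points of $W(x)$ for the coordinatewise order. If some $T(x)$ has a point of height less than $\psi_2(x)-\delta$, lower that $U(x)$ by $\delta/N$ and repeat. We show that two properties are maintained:
\begin{enumerate}[label=(\alph*)]
\item every family that is self-generating for $(Z,R^0)$, including $d$, is contained in $R$;
\item every point of $A(x)$ with abscissa greater than $U(x)$ has height less than $\psi_2(x)$.
\end{enumerate}
Both hold initially. By Step 1, the families in (a) are contained in $W$, and the successive families $W$ and $A$ decrease.

We first check that each $v\in T(x)$ is maximal in $A(x)$. Suppose that $v'\in A(x)$, $v'\ge v$ and $v'\ne v$. No point of the segment from $v$ to $v'$, other than $v$, lies in $W(x)$. Hence $v_1=U(x)<v_1'$, and (b) gives $v_2'<\psi_2(x)$. The point $d(x)\in W(x)$ has height at least $\psi_2(x)$. So the segment from $v'$ to $d(x)$ reaches the abscissa $U(x)$ strictly above $v$, at a point of $W(x)$. This contradicts the maximality of $v$.

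The maximal points of $A(x)$ form a polygonal line joining the points $v_k(A(x))$ for which $\lambda_k,\lambda_{k+1}$ lie in the closed first quadrant. Its slopes are at most $N$ in absolute value. Thus, if $v\in T(x)$ has height less than $\psi_2(x)-\delta$, every point of $A(x)$ of height at least $\psi_2(x)$ has abscissa at most $v_1-\delta/N\le U(x)-\delta/N$. The update therefore preserves (a) and (b). By (a) we always have $U\ge-1$, so there are at most $3nN/\delta$ updates.

\emph{Step 3: restoring the second constraint.} At the end of Step 2 we have $T\subset R^\delta$. The families $[T]$ and $W$ have the same support values in the directions of the closed first quadrant. The same is then true of $A_Z([T])$ and $A$, so these have the same maximal points. Hence $T\subset A_Z([T])$, and $[T]$ is self-generating for $(Z,R^\delta)$. Proposition \ref{forward} gives a fixed point $W'\supset[T]$ of $\Gamma_{Z,R^\delta}$.

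Let $W^*$ be self-generating for $(Z,R^0)$. Since $W^*\subset W$, we have $W^*\subset W'+[-t,0]^2$ for $t=4$. By \eqref{contract}, for each $v\in W^*(x)$ there is $v'\in A_Z(W')(x)$ with $v'\ge v$ and $|v'-v|\le\rho t$. As $v\in R^0(x)$, also $v'\in R^0(x)$, and so $v'\in W'(x)$. Thus $t$ can be replaced by $\rho t$, and in the limit $W^*\subset W'$.
\end{proof}

\begin{theorem}\label{all}
Assume \eqref{order} with $\psi_i<\phi_i$ everywhere, and let $\varepsilon\in(0,1]$. Run the algorithm with Choice II, using Proposition \ref{greatest} in Step 2. It returns an $\varepsilon$-equilibrium in hitting times on a lift, with the following property. For every equilibrium on every lift, the payoff at any state over $x$ is within $\varepsilon$ of a convex combination of the returned payoffs over $x$. The algorithm solves $O(n^3\varepsilon^{-3}\log(2H/\varepsilon))$ linear programs. For rational data, its running time is polynomial in $1/\varepsilon$ and in their binary length.
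\end{theorem}

\begin{proof}
Each $W_m$ is still a fixed point of $\Gamma_{Z_m,R^\delta}$ containing $d_m$, so Lemma \ref{default} and the proof of Theorem \ref{main} apply. The bounds $U(x)$ stay on a grid of step $\delta/N$. There are $O(n)\cdot O(n/\delta^2)\cdot(nK+1)$ linear programs.

Let $V$ be the payoff of an equilibrium on some lift, and put $W^*(x)\coloneqq[\{V(z):z\text{ over }x\}]$. We apply Lemma \ref{onestep} on that lift. It gives $W^*\subset R^0$. By the definition of a lift, for $z$ over $x$ the vector $c(z)$ is a convex combination of values of $V$ over $x$ and of a point of $PW^*(x)$. The latter point has positive weight.

We prove by induction on $m$ that $p_i(z)=0$ whenever $z$ lies over $x$ and $(x,i)\notin Z_m$. This is vacuous for $m=0$. Assume it for $m$. Then $V(z)$ is a convex combination of values of $V$ over $x$ and of points of $S_{Z_m}(x)\cup PW^*(x)$, the latter having positive total weight. Choosing $z$ to maximize $\lambda_k\cdot V$ over $x$, we get
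\[
h_k(W^*(x))\le h_k\big(S_{Z_m}(x)\cup PW^*(x)\big).
\]
So $W^*$ is self-generating for $(Z_m,R^0)$, and $W^*\subset W_m$.

Suppose that $(x,i)$ is removed in round $m$. All points of $PW^*(x)\subset PW_m(x)$ then have $i$-th coordinate greater than $\psi_i(x)$. Hence $c_i(z)>\psi_i(x)$, and $w_i(z)>\psi_i(x)$ because $\phi_i>\psi_i$. The inequality $p_i\psi_i+(1-p_i)w_i\ge w_i$ now forces $p_i(z)=0$, which completes the induction.

In particular $W^*\subset W_m$ in the last round, and the last claim of Proposition \ref{lift} concludes.
\end{proof}

\section{Equilibria without memory}\label{sec:hard}

We use the problem \textsc{Pure-Circuit} of Deligkas, Fearnley, Hollender \& Melissourgos, which is PPAD-complete \cite{DFHM}. An instance is a set of nodes, each of which is the output of exactly one gate. One must give each node a value in $\{0,1,\bot\}$ so that all gates are satisfied. There are two kinds of gates.
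\begin{itemize}
\item A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and must be $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.
\end{itemize}

\begin{theorem}\label{hard}
Consider games with rational data satisfying \eqref{order}, played on $X$ itself.
\begin{enumerate}
\item Computing an $\varepsilon$-equilibrium, for a given rational $\varepsilon\in(0,1]$, is PPAD-complete. It is PPAD-hard already for $\varepsilon=10^{-6}$.
\item Deciding whether there is an equilibrium in hitting times is NP-complete.
\end{enumerate}
Both hardness results hold with $\beta=9$, with $0\le\psi_i<\phi_i\le1$, and with at most three possible jumps, of total rate at most $11$, from each state.
\end{theorem}

\begin{proof}
\emph{Sites.} Take $\beta=9$ and an absorbing state $\dagger$ at which $\psi_i=1-10^{-4}$ and $\phi_i=1$ for both players. Every other state is a \emph{site}. A site has an owner $i$, a threshold $\theta\in(0,1)$, a prize $b\in\{0.1,1\}$, and one or two input states. It jumps to $\dagger$ at rate $10$, and to a uniformly chosen input at rate $1$. Its payoffs are
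\[
\psi_i=a\coloneqq\tfrac12+\tfrac\theta{20},\qquad\phi_i=1,\qquad\psi_j=0,\qquad\phi_j=b .
\]
Let $V$ be the payoff of an $\varepsilon$-equilibrium with $\varepsilon=10^{-6}$. At a site, let $\mu\in[0,1]^2$ be the average of $V$ over the inputs. Since $c=(\mu+10V(\dagger))/20$, for $l=1,2$ we have
\[
\tfrac12+\tfrac{\mu_l}{20}-10^{-4}\le c_l\le\tfrac12+\tfrac{\mu_l}{20},\qquad\text{so that }c_l\in[0.4999,0.55].
\]
Apply Lemma \ref{onestep}. From $w_j\ge0.1$ and $(1-p_j)w_j\ge w_j-\varepsilon$ we get $p_j\le10\varepsilon$. For the owner, $w_i\ge c_i$, so
\[
p_0c_i+p_ia+p_j\ge\max(a,c_i)-\varepsilon .
\]
If $|\mu_i-\theta|\ge0.05$, then $c_i-a$ has the sign of $\mu_i-\theta$ and $|c_i-a|\ge0.0024$. The worse of the owner's two options then has weight at most $11\varepsilon/0.0024$, so the better one has weight at least $0.995$. Therefore
\begin{equation}\label{site}
\mu_i\ge\theta+0.05\ \Longrightarrow\ V_j\in[0.49,0.56],\qquad\qquad \mu_i\le\theta-0.05\ \Longrightarrow\ |V_j-b|\le0.01 .
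\end{equation}
If $b=1$, we also have $V_j\ge(1-p_j)c_j\ge0.49$ in every case.

\emph{Gates.} Each node $w$ gets two sites. The site $x_w$ has owner 1, prize $1$ and the single input $y_w$. The site $y_w$ has owner 2 and a threshold $\theta_w$. Its inputs are the sites $x_u$, for the inputs $u$ of the gate that outputs $w$. We give $w$ the value $0$ if $V_2(x_w)\le0.56$, the value $1$ if $V_2(x_w)\ge0.99$, and $\bot$ otherwise.

Call the signal of $w$ \emph{high} if $\mu_2(y_w)\ge\theta_w+0.05$, and \emph{low} if $\mu_2(y_w)\le\theta_w-0.05$. There are two types of nodes, and their behaviour follows by applying \eqref{site} first at $y_w$ and then at $x_w$.
\begin{itemize}
\item For an \emph{inverting} node, $y_w$ has prize $0.1$ and $x_w$ has threshold $0.3$. A high signal gives $w=0$, and a low signal gives $w=1$.
\item For a \emph{copying} node, $y_w$ has prize $1$ and $x_w$ has threshold $0.75$. A high signal gives $w=1$, and a low signal gives $w=0$.
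\end{itemize}
The output of a NOR gate is inverting, with $\theta_w=0.65$. If both inputs are $0$, then $\mu_2\le0.56$ and the signal is low. If one input is $1$, then $\mu_2\ge(0.99+0.49)/2=0.74$ and the signal is high.

The outputs of a PURIFY gate are copying, with $\theta_w=0.65$ for one and $\theta_w=0.85$ for the other. An input $0$ is low for both, and an input $1$ is high for both. Any value of $\mu_2$ is high or low for at least one of them. All gates are thus satisfied, which proves PPAD-hardness.

\emph{Hitting times.} If both strategies are hitting times, each $p_l$ is $0$ or $1$. Then $V_2(x_w)$ is $1$ or $c_2$, so no node has the value $\bot$. Conversely, suppose that a system of NOR gates has a solution in $\{0,1\}$. Let player 1 stop at $\dagger$ and at the sites $x_w$ with $w=1$, and let player 2 stop at the sites $y_w$ with $w=1$. At each site the payoff $V_j$ is then $b$ or $c_j$. The threshold comparisons above show that the owner stops exactly where $c_i<a$. Lemma \ref{verif} with $\delta=0$ shows that this is an equilibrium.

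Solvability of NOR systems in $\{0,1\}$ is NP-hard. Indeed, write a Boolean circuit with NOR gates, and let $o$ be its output. Make each input $u$ free by adding $u=\mathrm{NOR}(u',u')$ and $u'=\mathrm{NOR}(u,u)$. Force $o=1$ by adding $z=\mathrm{NOR}(z,o)$. The problem in (ii) is in NP because a best response to a hitting time is an optimal stopping problem, which is solved by a linear program.

\emph{Membership in PPAD.} Put $\Lambda\coloneqq18\beta H/\varepsilon^2$. For $v:E\to[-1,1]^2$, define
\[
r_i\coloneqq\Lambda(\psi_i-v_i)^+,\qquad \Phi(v)\coloneqq\frac{(\beta+q)Pv+r_1s^1+r_2s^2}{\beta+q+r_1+r_2}.
\]
This map sends a cube into itself, is computable in polynomial time, and has a Lipschitz constant of polynomial binary length. For such maps, finding $v$ with $|\Phi(v)-v|$ below a tolerance given in binary is in PPAD \cite{EY}. With the tolerance $\beta\varepsilon/(3\beta H+12\Lambda)$, we obtain
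\[
\big|\beta v_i-Qv_i-r_i(\psi_i-v_i)-r_j(\phi_i-v_i)\big|\le\beta\varepsilon/3 .
\]
Where $v_i<\psi_i$, this gives $\Lambda(\psi_i-v_i)^2\le2\beta H$. Hence $v_i\ge\psi_i-\varepsilon/3$ everywhere. Since $r_i(\psi_i-v_i)\ge0$, Dynkin's formula for the chain killed at rate $r_j$ shows that no deviation gives player $i$ more than $v_i+2\varepsilon/3$. For the chain killed at rate $r_1+r_2$, it shows that $(r_1,r_2)$ gives her at least $v_i-\varepsilon/3$. So $(r_1,r_2)$ is an $\varepsilon$-equilibrium.
\end{proof}

\section{An example}\label{sec:ex}

Let $E=\{x,y\}$, with jumps at rate $1$ in both directions, and let $\beta=1$. Then $P(x,y)=P(y,x)=1/2$. Take the payoffs
\[
\begin{array}{c|cccc}
&\psi_1&\phi_1&\psi_2&\phi_2\\\hline
x&-1/4&1&-1&1\\
y&-1&-3/4&1/4&1
\end{array}
\]
By Lemma \ref{onestep}, in an equilibrium only player 1 can end the game at $x$, and only player 2 at $y$. With hitting times this leaves four cases, and each of them fails.
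\begin{itemize}
\item If nobody stops, player 2 prefers to stop at $y$, since $1/4>0$.
\item If only player 2 stops, player 1 prefers to stop at $x$, since $-1/4>-3/8$.
\item If both stop, player 2 prefers to wait at $y$, since $1/2>1/4$.
\item If only player 1 stops, she prefers to wait at $x$, since $-1/16>-1/4$.
\end{itemize}
Now count the jumps modulo four. This gives the lift $x\to y\to x'\to y'\to x$. Let $D_1=\{x\}$ and $D_2=\{y\}$. The payoffs are
\[
u(x)=\big(-\tfrac14,1\big),\quad u(y)=\big(-\tfrac34,\tfrac14\big),\quad u(x')=\big(-\tfrac1{16},\tfrac14\big),\quad u(y')=\big(-\tfrac18,\tfrac12\big),
\]
and Lemma \ref{verif} applies with $\delta=0$. Both stops are credible: by refusing, player 1 would get $-3/8<-1/4$, and player 2 would get $1/8<1/4$. In this game, one bit of memory restores an exact equilibrium in hitting times.

\begin{thebibliography}{99}\small
\bibitem{ABS} D. Abreu, B. Brooks and Y. Sannikov. Algorithms for stochastic games with perfect monitoring. \emph{Econometrica} 88, 2020.
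\bibitem{APS} D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58, 1990.
\bibitem{AC} A. Asadi and K. Chatterjee. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612.
\bibitem{CL} P. Cattiaux and J.-P. Lepeltier. Existence of a quasi-Markov Nash equilibrium for non-zero sum Markov stopping games. \emph{Stochastics Stochastics Rep.} 30, 1990.
\bibitem{CLN} S. Christensen, K. Lindensj\"o and B. A. Neumann. Markovian randomized equilibria for general Markovian Dynkin games in discrete time. arXiv:2307.13413.
\bibitem{DGZ} C. Daskalakis, N. Golowich and K. Zhang. The complexity of Markov equilibrium in stochastic games. arXiv:2204.03991.
\bibitem{DGM} J.-P. D\'ecamps, F. Gensbittel and T. Mariotti. Mixed Markov-perfect equilibria in the continuous-time war of attrition. Preprint, 2024.
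\bibitem{DFHM} A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. \emph{Proc. FOCS}, 2022.
\bibitem{EY} K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM J. Comput.} 39, 2010.
\bibitem{FKSV} J. Flesch, J. Kuipers, G. Schoenmakers and K. Vrieze. Subgame perfection in positive recursive games with perfect information. \emph{Math. Oper. Res.} 35, 2010.
\bibitem{HZ} S. Hamad\`ene and J. Zhang. The continuous time nonzero-sum Dynkin game problem and application in game options. \emph{SIAM J. Control Optim.} 48, 2010.
\bibitem{HN} K. A. Hansen and X. Nie. On the complexity of stationary Nash equilibria in discounted perfect information stochastic games. arXiv:2510.11550.
\bibitem{Irle} A. Irle. A forward algorithm for solving optimal stopping problems. \emph{J. Appl. Probab.} 43, 2006.
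\bibitem{JYC} K. Judd, S. Yeltekin and J. Conklin. Computing supergame equilibria. \emph{Econometrica} 71, 2003.
\bibitem{Le} N.-T. Le. A forward algorithm for a class of Markov zero-sum stopping games. arXiv:2602.01944.
\bibitem{Mac} L. MacDermed, K. Narayan, C. Isbell and L. Weiss. Quick polytope approximation of all correlated equilibria in stochastic games. \emph{Proc. AAAI}, 2011.
\bibitem{MM} R. Martyr and J. Moriarty. Nonzero-sum games of optimal stopping and generalised Nash equilibrium. arXiv:1709.01905.
\bibitem{MV} L. Miclo and S. Villeneuve. On the forward algorithm for stopping problems on continuous-time Markov chains. \emph{J. Appl. Probab.} 58, 2021.
\end{thebibliography}

\end{document}
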